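\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Short proofs for a response-adaptive multi-arm design\\
based on weighted entropy with normal endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In some multi-arm trials, the preferred treatment is the one whose mean
response is nearest to a clinical target. For normal responses with known
variances, Caruso and Mozgunov proposed to allocate patients by maximizing a
weighted-entropy information gain with an exploration parameter $\kappa$.
We prove their closed form for this gain by integrating a single derivative,
without completing a square or finding the normalizing constant of the weight.
Its growth rates follow for $\kappa>0$ and a mean different from the target.
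One deterministic inequality then shows that, if $\kappa>1/2$ and no mean
equals the target, almost surely all arms are sampled infinitely often, arms at
distinct distances from the target are eventually ranked correctly, and the
allocation ratios converge to explicit limits. If some mean equals the target,
the first two conclusions remain true for $\kappa\geq1$. We show that they can
fail for $1/2<\kappa<1$, although the selection of a best arm is still consistent.
\end{abstract}

\section{Introduction}

A clinical trial with several treatments has to learn about all of them while
giving the poorer ones to as few patients as it can. Response-adaptive designs
address this conflict by letting the observed outcomes guide later assignments.
When the endpoint is a biomarker that should be neither too low nor too high,
treatments are naturally compared by the distance of their mean responses from
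a target value $\gamma$.

For this setting, \citet{CM}, henceforth CM, introduced the designs
WE$(p,\kappa)$, building on the approach of \citet{MJ} to multinomial
responses. Each patient receives the arm with the largest information gain,
defined as the entropy of the posterior minus a weighted entropy that emphasizes
values near $\gamma$. The central result of CM is the closed form and growth
rate of this gain (their Theorem~1). From it they derive the two main guarantees
for the design, consistency (Theorem~2) and limiting allocation ratios
(Theorem~3). They also extend the formula to several endpoints (Theorem~4).
We refer to the version of CM that contains these four theorems and keep its
numbering.

In this work, we prove the four results from two short arguments. The first
concerns the gain. CM complete a square, compute the normalizing constant of
the weight, identify a new normal density, evaluate the weighted entropy by a
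second quadratic decomposition, and substitute back. We observe instead that
the integrand defining the gain differs from the answer times a probability
density by an exact derivative. This is Gaussian integration by parts, as used
by \citet{Stein}. The preliminary reduction of a Gaussian weighted entropy to a
second moment is standard and appears in CM and in \citet[eq.~(3.16)]{SS}.
General formulas for exponential families are given by \citet{KS}.

The second argument concerns the allocation. To obtain the limiting ratios, CM
assert that the gains of arms sampled infinitely often are asymptotically
equivalent. This is the substance of the result, and it needs a proof. We supply
one through a deterministic inequality that also gives consistency. The idea
behind it comes from earlier work on index rules. Running extrema of an index
are used in the theory of the Gittins index \citep{Mandelbaum,Weber}, and for
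monotone indices the inequality is the min--max property of divisor methods of
apportionment \citep{BY}. The closest work is on thresholding bandits. For
$\kappa>1$, the leading term of the gain gives the sampling rule of \citet{LGC},
with standardized responses and zero tolerance, and \citet{ODGP} obtain loss
bounds for such rules by tracking the highest level reached by the smallest
index. \citet{GR} find limiting ratios of a similar form for a top-$k$ selection
rule. Our proofs do not rely on the results of these papers.

Three statements of CM are false as printed, and we prove them in corrected
form. The first growth rate in Theorem~1 requires $\kappa>0$, which covers every
design they consider. Theorem~2 must exclude the case in which $1/2<\kappa<1$
and some mean equals $\gamma$. Finally, a square is missing from the case
$\kappa=1$ of Theorem~3. We show that the first two restrictions are necessary,
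so no valid case is lost.

\section{Methodology}

\subsection{Model assumptions}

There are $K\geq2$ arms. The $i$-th patient assigned to arm $j$ has response
$X_{i,j}\sim N(\mu_j,\sigma_j^2)$, where $\sigma_j>0$ is known and all the
$X_{i,j}$, $i\geq1$, $1\leq j\leq K$, are independent. We write $\bar x_j(n)$
for the mean of $X_{1,j},\dots,X_{n,j}$ and $d_j=|\mu_j-\gamma|$ for the distance
from the target. Arm $j$ is \emph{on target} if $d_j=0$. The index $j$ is
dropped when only one arm is involved.

Under a flat prior, the posterior density $\pi_n$ of the mean after $n$
responses is that of $N(\bar x,\sigma^2/n)$, with $\bar x=\bar x(n)$. Its
Shannon entropy is $h(\pi_n)=\frac12\log(2\pi e\sigma^2/n)$.

\subsection{Context-dependent information gain}

For real tuning parameters $p$ and $\kappa$, the weight function is
\[
\phi_\gamma(\theta)=C\exp\Bigl\{-\frac{n^\kappa(\theta-\gamma)^2}{2\sigma^p}\Bigr\},
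\]
where $C$ is such that $\phi_\gamma\pi_n$ integrates to one. The weighted
entropy and the information gain are
\[
h^{\phi_\gamma}(\pi_n)=-\int_{\mathbb R}\phi_\gamma(\theta)\pi_n(\theta)
\log\pi_n(\theta)\,d\theta,
\qquad
\Delta(n)=h(\pi_n)-h^{\phi_\gamma}(\pi_n).
\]
Theorem~\ref{th:gain} expresses the gain through the two quantities
\begin{equation}\label{eq:rz}
r=\frac{\sigma^{2-p}n^\kappa}{\sigma^{2-p}n^\kappa+n}\in(0,1),
\qquad
z=\frac{\sqrt n\,(\gamma-\bar x)}{\sigma},
\end{equation}
and its growth through the constants
\begin{equation}\label{eq:Q}
\omega=\min\{2\kappa-1,\,1\},
\qquad
Q=\begin{cases}
\sigma^{2(1-p)} & \kappa<1,\\[1mm]
\bigl(\sigma^{1-p}/(1+\sigma^{2-p})\bigr)^2 & \kappa=1,\\[1mm]
\sigma^{-2} & \kappa>1.
\end{cases}
\end{equation}

\begin{theorem}\label{th:gain}
For all real $p$ and $\kappa$ and all $n\geq1$,
\begin{equation}\label{eq:gain}
\Delta(n)=\tfrac12\,r-\tfrac12\,r^2z^2 .
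\end{equation}
If $\kappa>0$ and $\bar x(n)\to\mu\neq\gamma$, then
$\Delta(n)\sim-\frac12(\gamma-\mu)^2\,Q\,n^\omega$ as $n\to\infty$.
\end{theorem}

The proofs are collected in Section~A of the Supplementary Material.
Substituting \eqref{eq:rz} into \eqref{eq:gain} gives the formula of CM, and the
three lines of \eqref{eq:Q} are their three regimes. The growth rate is false
for $\kappa\leq0$, as noted after the proof.

\subsection{Allocation rule}

Let $n_j(t)$ be the number of patients on arm $j$ among the first $t$. The
design WE$(p,\kappa)$ begins with $B\geq1$ patients on every arm. For
$t\geq KB$, patient $t+1$ goes to an arm maximizing $\Delta_j(n_j(t))$. The arms
are ranked by their estimated distances
$\widehat d_j(t)=|\bar x_j(n_j(t))-\gamma|$, and a trial of size $N$ selects an
arm minimizing $\widehat d_j(N)$. Ties may be broken in any way.

The gain of an arm fluctuates as its responses accrue, so we work with running
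maxima. For $n\geq B$ and $t\geq KB$, let
\[
M_j(n)=\max_{B\leq m\leq n}\{-\Delta_j(m)\},
\qquad
L(t)=\min_{1\leq i\leq K}M_i(n_i(t)),
\]
and set $M_j(B-1)=-\infty$. The next lemma is all that we need from the
allocation rule.

\begin{lemma}\label{lem:level}
For every sequence of responses, every arm $j$ and every $t\geq KB$,
\begin{equation}\label{eq:level}
M_j(n_j(t)-1)\;\leq\;L(t)\;\leq\;M_j(n_j(t)).
\end{equation}
\end{lemma}

Thus the running maxima of all arms are within one observation of a common
level $L(t)$.

\subsection{Consistent ranking and selection of the arms}

Theorem~\ref{th:cons} gives conditions under which no arm is abandoned and the
estimated ranking is eventually correct.

\begin{theorem}\label{th:cons}
Let $\kappa>1/2$, and suppose that no arm is on target or that $\kappa\geq1$.
Under WE$(p,\kappa)$, almost surely $n_j(t)\to\infty$ for every $j$ and, for all
sufficiently large $t$, $\widehat d_i(t)<\widehat d_j(t)$ whenever $d_i<d_j$.
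In particular, if the $d_j$ are distinct, the probability that the estimated
ranking at time $N$ is the true ranking tends to one as $N\to\infty$.
\end{theorem}

CM display the last conclusion as an equality between vectors of estimated and
true distances. As their text indicates, it is the order of the arms that is
meant, since numerical equality has probability zero. The following proposition
treats every case with $\kappa>1/2$ that Theorem~\ref{th:cons} leaves out.

\begin{proposition}\label{prop:exception}
Let $1/2<\kappa<1$ and $\mu_1=\gamma$. Under WE$(p,\kappa)$:
\begin{enumerate}
\item[(i)] almost surely, every arm with $d_j>0$ is sampled only finitely often;
\item[(ii)] with positive probability, arm $1$ receives every patient after the
burn-in;
\item[(iii)] if $K\geq3$ and the $d_j$ are distinct, then with positive
probability the estimated ranking is wrong at all times $t\geq KB$;
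\item[(iv)] almost surely, the selected arm is on target for all sufficiently
large $N$.
\end{enumerate}
\end{proposition}

Hence, for $\kappa>1/2$, the hypothesis of Theorem~\ref{th:cons} is necessary
and sufficient for all arms to be sampled infinitely often with probability one.
The selection of a best arm is consistent for every $\kappa>1/2$, whatever the
means are.

\subsection{Limiting allocation proportions}

Let $Q_j$ be the constant in \eqref{eq:Q} with $\sigma=\sigma_j$.
Theorem~\ref{th:ratio} establishes both the existence and the values of the
limiting proportions when no arm is on target.

\begin{theorem}\label{th:ratio}
Consider WE$(p,\kappa)$ with $\kappa>1/2$. If no arm is on target, then almost
surely
\[
\frac{n_j(t)}{t}\longrightarrow
\frac{(d_j^2Q_j)^{-1/\omega}}{\sum_{l=1}^K(d_l^2Q_l)^{-1/\omega}},
\qquad j=1,\dots,K.
\]
If some arm is on target, then almost surely $n_j(t)/t\to0$ for every arm with
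$d_j>0$.
\end{theorem}

For $\kappa\neq1$, these are the ratios stated by CM. For $\kappa=1$, their
statement has $\sqrt{Q_j}$ in place of $Q_j$, although their proof uses $Q_j$.
Their expression is undefined when an arm is on target. If there is exactly one
such arm, the second assertion shows that its share tends to one.

\subsection{Multivariate generalization}

With $q$ jointly normal endpoints and a known positive definite covariance
matrix $\bm\Sigma$, the posterior $\pi_n$ is the density of
$N_q(\bar{\bm x},\bm\Sigma/n)$. The weight is
\[
\phi_\gamma(\bm\theta)=C\exp\bigl\{-\tfrac12n^\kappa
(\bm\theta-\bm\gamma)^\top\bm\Sigma^{-1}(\bm\theta-\bm\gamma)\bigr\},
\]
and $C$ and $\Delta(n)$ are defined as before, with integrals over
$\mathbb R^q$.

\begin{theorem}\label{th:multi}
For all real $\kappa$ and all $n\geq1$, with $r=n^\kappa/(n^\kappa+n)$,
\[
\Delta(n)=\frac q2\,r-\frac{nr^2}{2}\,
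(\bm\gamma-\bar{\bm x})^\top\bm\Sigma^{-1}(\bm\gamma-\bar{\bm x}).
\]
\end{theorem}

\section{Discussion and future directions}

We obtained the information gain of WE$(p,\kappa)$ from the product rule, and
the behaviour of the design for $\kappa>1/2$ from inequality \eqref{eq:level}.
When no arm is on target, the only probabilistic input to
Theorems~\ref{th:cons} and~\ref{th:ratio} is the convergence of the sample
means. In that case they remain valid if the rule based on \eqref{eq:gain} is
applied to non-normal responses that are iid within each arm and have finite
means.

The exception in Proposition~\ref{prop:exception} requires an exact equality
$\mu_j=\gamma$, but it is relevant to calibration: the null scenarios used by CM
include the one with all means on target. We have not determined how patients
are shared in the long run among several arms on target. Nor have we revisited
the finite-sample bound, the hypothesis test or the asymmetric weights of CM.

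\begin{thebibliography}{99}

\bibitem[Balinski and Young(1982)]{BY}
M.~L. Balinski and H.~P. Young.
\emph{Fair Representation: Meeting the Ideal of One Man, One Vote}.
Yale University Press, 1982.

\bibitem[Caruso and Mozgunov(2024)]{CM}
G.~Caruso and P.~Mozgunov.
A response-adaptive multi-arm design for continuous endpoints based on a
weighted information measure. arXiv:2409.04970, 2024 (revised version).

\bibitem[Goldberger and Rudi(2026)]{GR}
M.~Goldberger and N.~Rudi.
A simple and general approach to top-$k$ selection. arXiv:2610.26407, 2026.

\bibitem[Hartman and Wintner(1941)]{HW}
P.~Hartman and A.~Wintner.
On the law of the iterated logarithm.
\emph{American Journal of Mathematics}, 63:169--176, 1941.

\bibitem[Kelbert and Suhov(2024)]{KS}
M.~Kelbert and Y.~Suhov.
Context-sensitive hypothesis-testing and exponential families.
arXiv:2407.20894, 2024.

\bibitem[Locatelli et~al.(2016)]{LGC}
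A.~Locatelli, M.~Gutzeit, and A.~Carpentier.
An optimal algorithm for the thresholding bandit problem.
In \emph{International Conference on Machine Learning}, 2016. arXiv:1605.08671.

\bibitem[Mandelbaum(1986)]{Mandelbaum}
A.~Mandelbaum.
Discrete multi-armed bandits and multi-parameter processes.
\emph{Probability Theory and Related Fields}, 71:129--147, 1986.

\bibitem[Mozgunov and Jaki(2020)]{MJ}
P.~Mozgunov and T.~Jaki.
An information theoretic approach for selecting arms in clinical trials.
\emph{Journal of the Royal Statistical Society, Series B}, 82:1223--1247, 2020.

\bibitem[Ouhamma et~al.(2021)]{ODGP}
R.~Ouhamma, R.~Degenne, P.~Gaillard, and V.~Perchet.
Online sign identification: minimization of the number of errors in
thresholding bandits.
In \emph{Advances in Neural Information Processing Systems}, 2021.
arXiv:2110.09133.

\bibitem[Stein(1981)]{Stein}
C.~M. Stein.
Estimation of the mean of a multivariate normal distribution.
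\emph{Annals of Statistics}, 9:1135--1151, 1981.

\bibitem[Suhov and Stuhl(2016)]{SS}
Y.~Suhov and I.~Stuhl.
Weighted information and entropy rates. arXiv:1612.09169, 2016.

\bibitem[Weber(1992)]{Weber}
R.~Weber.
On the Gittins index for multiarmed bandits.
\emph{Annals of Applied Probability}, 2:1024--1033, 1992.

\end{thebibliography}

\appendix
\bigskip
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:gain}}

\begin{proof}
Put $u=\sqrt n\,(\theta-\bar x)/\sigma$. In this variable, the probability
density $\phi_\gamma\pi_n$ becomes
\begin{equation}\label{eq:f}
f(u)\propto\exp\Bigl\{-\frac{u^2}{2}-\frac{r}{1-r}\,\frac{(u-z)^2}{2}\Bigr\},
\qquad\text{so that}\qquad (1-r)f'(u)=(rz-u)f(u).
\end{equation}
By the product rule,
\[
\frac{d}{du}\bigl[(1-r)(u+rz)f(u)\bigr]=\bigl[(1-u^2)-(r-r^2z^2)\bigr]f(u),
\]
and the left side integrates to zero because $f$ has Gaussian tails. Since
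$h(\pi_n)+\log\pi_n(\theta)=\frac12(1-u^2)$, it follows that
\begin{equation}\label{eq:moment}
\Delta(n)=\frac12\int_{\mathbb R}(1-u^2)f(u)\,du=\frac12\,(r-r^2z^2).
\end{equation}

For the growth rate, note that $r\sim\sigma^{2-p}n^{\kappa-1}$,
$r=\sigma^{2-p}/(1+\sigma^{2-p})$ or $r\to1$, according as $\kappa<1$,
$\kappa=1$ or $\kappa>1$. In each case,
\begin{equation}\label{eq:rate}
\frac{r^2z^2}{n^\omega}\longrightarrow(\gamma-\mu)^2Q
\qquad\text{whenever }\bar x(n)\to\mu .
\end{equation}
If $\mu\neq\gamma$, then $rz^2$ is of exact order $n^{\min\{\kappa,1\}}$. For
$\kappa>0$ it tends to infinity, so
$\Delta(n)=-\frac12r^2z^2\{1-1/(rz^2)\}\sim-\frac12(\gamma-\mu)^2Qn^\omega$.
\end{proof}

For $\kappa\leq0$, the quantity $rz^2$ stays bounded. The factor in braces then
does not tend to one, and the asymptotic equivalence fails.

\subsection{Proof of Lemma~\ref{lem:level}}

\begin{proof}
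The right inequality holds by the definition of $L(t)$. For the left one, let
$B\leq m<n_j(t)$. At some time $s$ with $KB\leq s<t$, arm $j$ had $m$ patients
and was chosen for the next. Therefore
$-\Delta_j(m)\leq-\Delta_i(n_i(s))\leq M_i(n_i(t))$ for every $i$. Take the
maximum over $m$ and the minimum over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cons}}

In this proof and the next two, we use two classical facts about the complete
sequences $(X_{i,j})_{i\geq1}$, which do not depend on the allocation. By the
strong law of large numbers, $\bar x_j(n)\to\mu_j$ almost surely. For an arm on
target, $z_j(n)$ is a sum of $n$ iid standard normal variables divided by
$\sqrt n$, so the law of the iterated logarithm \citep{HW} gives, almost surely,
\begin{equation}\label{eq:lil}
\limsup_{n\to\infty}\frac{z_j(n)^2}{2\log\log n}=1 .
\end{equation}
We work on the event of probability one on which these limits hold.

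\begin{proof}
We have $M_j(n)\to\infty$ for every arm. If $d_j>0$, this follows from
Theorem~\ref{th:gain}, since $\omega>0$. If $d_j=0$, then $\kappa\geq1$, so
$r_j$ has a positive limit and the claim follows from \eqref{eq:gain} and
\eqref{eq:lil}.

Some arm is sampled infinitely often, so $L(t)\to\infty$ by the left inequality
in \eqref{eq:level}. The right inequality then forces $n_j(t)\to\infty$ for
every $j$. Hence $\widehat d_j(t)\to d_j$, and each of the finitely many strict
inequalities $d_i<d_j$ eventually holds for the estimates. The statement about
probabilities follows by bounded convergence.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exception}}

\begin{proof}
Since $r_1=O(n^{\kappa-1})$, equations \eqref{eq:gain} and \eqref{eq:lil} give
$\Delta_1(n)\to0$. Thus $S=\sup_nM_1(n)$ is finite, and \eqref{eq:level} yields
\begin{equation}\label{eq:S}
M_j(n_j(t)-1)\leq L(t)\leq S\qquad\text{for all }j\text{ and all }t\geq KB.
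\end{equation}

(i) If $d_j>0$, then $M_j(n)\to\infty$ by Theorem~\ref{th:gain}, so $n_j(t)$ is
bounded by \eqref{eq:S}.

(ii) Choose a constant $c$ with $P(S<c)>0$. The vector
$(\bar x_2(B),\dots,\bar x_K(B))$ is independent of $S$ and has an everywhere
positive density. By \eqref{eq:gain}, the conditions $-\Delta_j(B)>c$,
$j\geq2$, define an open set of such vectors, which contains all those whose
coordinates are far enough from $\gamma$. So, with positive probability,
$S<c<-\Delta_j(B)$ for all $j\geq2$. On this event, \eqref{eq:S} forces
$n_j(t)=B$ for all $j\geq2$ and $t\geq KB$.

(iii) Label the arms so that $d_2<d_3$, and add the condition
$|\bar x_2(B)-\gamma|>|\bar x_3(B)-\gamma|$ in (ii). The set is still open and
non-empty. On the resulting event of positive probability, arms $2$ and $3$
remain in the wrong order forever.

(iv) Some arm is sampled infinitely often. By (i) it is on target, so its
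estimated distance tends to zero. The estimated distance of each arm with
$d_j>0$ is eventually constant, and this constant is positive because almost
surely $\bar x_j(n)\neq\gamma$ for all $n$. Eventually no such arm is selected.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ratio}}

\begin{proof}
Let $a_j=\frac12d_j^2Q_j\geq0$. As $\omega>0$ and $0<r_j<1$, equations
\eqref{eq:gain} and \eqref{eq:rate} give $-\Delta_j(n)/n^\omega\to a_j$. Hence,
for each $\varepsilon>0$, there is a finite $A$, depending on the sample path,
such that
\[
-\Delta_j(n)\leq M_j(n)\leq A+(a_j+\varepsilon)n^\omega
\qquad\text{for all }n\geq B.
\]
Therefore $M_j(n)/n^\omega\to a_j$ as well.

Suppose that no arm is on target. Then $a_j>0$, and $n_j(t)\to\infty$ by
Theorem~\ref{th:cons}, so both ends of \eqref{eq:level} are asymptotic to
$a_jn_j(t)^\omega$. Thus
\[
n_j(t)\sim a_j^{-1/\omega}L(t)^{1/\omega}\qquad\text{for every }j.
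\]
Dividing by $t=\sum_ln_l(t)$ gives the stated limits.

If instead arm $i$ is on target, then \eqref{eq:level} gives
$M_j(n_j(t)-1)\leq M_i(t)=o(t^\omega)$. For an arm with $a_j>0$ and any
$\delta>0$, this rules out $n_j(t)\geq\delta t$ for infinitely many $t$. So
$n_j(t)/t\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:multi}}

\begin{proof}
Put $\bm u=\sqrt n\,\bm\Sigma^{-1/2}(\bm\theta-\bar{\bm x})$ and
$\bm z=\sqrt n\,\bm\Sigma^{-1/2}(\bm\gamma-\bar{\bm x})$. Then
$h(\pi_n)+\log\pi_n(\bm\theta)=\frac12\sum_{l=1}^q(1-u_l^2)$. In the variable
$\bm u$, the density $\phi_\gamma\pi_n$ is a product of $q$ densities of the
form \eqref{eq:f}, with parameters $(r,z_l)$. Applying the integral in
\eqref{eq:moment} to each coordinate gives
$\Delta(n)=\frac12\sum_{l=1}^q(r-r^2z_l^2)$, which is the stated formula.
\end{proof}

\end{document}
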